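# A Short Consistency Proof for Locally Weighted Gaussian Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof that the locally weighted full covariance Gaussian estimator of Vincent and Bengio converges in probability to any continuous density, at every point and for both choices of the local mean. Where the density is positive, one application of Chebyshev's inequality at a deterministic scale controls the bandwidth, the mean and the covariance together. Where it vanishes, a case which the original statement includes but its proof does not reach, a leave-one-out argument suffices. No consistency theorem for any other estimator is assumed.

## 1 Introduction

A simple model can describe a complicated distribution if it is fitted afresh around each test point. In density estimation this idea underlies local likelihood [2, 4]. It also underlies the estimator $f^{WN}$ of Vincent and Bengio [11], which fits a Gaussian to the data using weights whose width is set by the $k$-th nearest neighbor. The main theorem of [11] states that $f^{WN}(x)$ converges to the true density $f(x)$ at every $x$.

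The first obstacle to a proof is that the weights depend on the whole sample. The argument in [11] sketches a general lemma on averages with a random bandwidth, subject to rate conditions that depend on the function being averaged. Two more lemmas treat the mean and the covariance, and the consistency theorems for Parzen windows [8] and for the nearest neighbor estimator [5] are also invoked. We replace these five results by one short lemma. After rescaling by a suitable *deterministic* length, the normalizing constant of $f^{WN}$ contains the factor $f(x)$ exactly, and one law of large numbers gives everything else.

The second obstacle is the set where $f$ vanishes. The proof in [11] divides by a quantity that tends to $f(x)$, so it applies only when $f(x)>0$. At a zero of $f$ the fitted Gaussian need not become spherical, and we must rule out its being so flat that the estimate stays large. A second lemma does this. We know of no earlier proof for this case.

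## 2 The Estimator

Let $x_1,\dots,x_n$ be i.i.d. with a continuous density $f$ on $\mathbf R^d$, not necessarily bounded. We translate the test point to $x=0$ and omit the subscript $n$. We write $V$ for the volume of the unit ball, $|A|$ for the determinant of a matrix, and $A\preceq A_1$ when $A_1-A$ is positive semidefinite.

Fix $\alpha>0$. Let $R$ be the distance from $0$ to its $k$-th nearest sample point, and let $\sigma=\alpha R$. The normalized weights and the weighted second moment matrix are

$$p_i=\frac{e^{-\|x_i\|^2/2\sigma^2}}{\sum_l e^{-\|x_l\|^2/2\sigma^2}},\qquad S=\sum_i p_i\,x_ix_i'.$$

The local mean is $\mu=\sum_i p_ix_i$ in the first version of the estimator. In the second it is the test point, $\mu=0$. In both versions, the covariance with regularization parameter $\gamma\ge0$ is

$$C=\sum_i p_i(x_i-\mu)(x_i-\mu)'+\gamma^2I=S-\mu\mu'+\gamma^2I. \tag{1}$$

The estimate is the Gaussian density $\mathcal N(0;\mu,C)$ divided by $Z=nV/\big(k(2\pi)^{d/2}\alpha^d\big)$, that is,

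$$f^{WN}(0)=\frac{k\alpha^d}{nV}\Big(|C|\,e^{\mu'C^{-1}\mu}\Big)^{-1/2}. \tag{2}$$

We take $n>d$ and $2\le k<n$. Almost surely the distances $\|x_i\|$ are distinct and the points $0,x_1,\dots,x_n$ are in general position, so every matrix inverted in this paper is positive definite.

## 3 Related Estimators and Techniques

The following earlier work is closest to ours. We borrow ideas from it, but use none of its theorems.

1. **Kernel estimators.** The mean and variance computation that opens Lemma 1 is the classical one of Parzen [8]. Applied to the indicator of a ball, it recovers the limit of Loftsgaarden and Quesenberry [5].

2. **Kernel estimators with a nearest neighbor bandwidth.** Moore and Yackel [6] transfer consistency from deterministic to nearest neighbor bandwidths. The device of trapping the random bandwidth between two deterministic ones, used in Lemma 1, comes from that work.

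3. **Local likelihood estimators** [2, 4]. With Gaussian weights and a quadratic log-density, these have a closed form resembling (2), with a different normalization [1, 10]. The asymptotic analysis in [10] concerns smooth densities, deterministic bandwidths and points where $f>0$. The analysis in [1] concerns entropy estimation with fixed $k$.

4. **Leave-one-out estimates.** Lemma 2 combines the trace identity for leverage scores [3] with the stability of nearest neighbors under deletion of a point [9]. Leverage scores and leave-one-out arguments are also used together in least squares, for example in [7].

## 4 Convergence Analysis

We assume that

$$k\to\infty,\qquad k/n\to0,\qquad \gamma/\sigma\to0. \tag{3}$$

All limits of random quantities are in probability. These are the conditions of [11], except that we do not assume $n\sigma^d\to\infty$, nor the stronger condition $n\sigma^{d+1}\to\infty$ of its Lemma 2.

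**Lemma 1** *Suppose $f(0)>0$. Define $h$ by $nVh^df(0)=k$, and put $z_i=x_i/h$. Then $\sigma/h\to\alpha$, and for every polynomial $g$,*

$$\sum_i p_i\,g(z_i)\to\int g(z)\,\mathcal N(z;0,\alpha^2I)\,dz.$$

**Proof**

Note that $h\to0$. For any measurable $G$ with $|G(z)|\le Ke^{-\|z\|}$ for some constant $K$, we claim that

$$\frac Vk\sum_i G(z_i)\to\int G(z)\,dz. \tag{4}$$

The left side has expectation $\int G(z)f(hz)/f(0)\,dz$. The part of this integral over $\|z\|\le1/h$ tends to $\int G$ by dominated convergence. The rest is at most $Ke^{-1/h}h^{-d}/f(0)\to0$ in absolute value. The variance is at most $V/k$ times the corresponding expectation for $G^2$, so it tends to $0$. Chebyshev's inequality gives (4).

Taking for $G$ the indicator of a ball gives $\#\{i:\|z_i\|\le t\}/k\to t^d$. With probability tending to $1$, this count is therefore below $k$ if $t<1$ and above $k$ if $t>1$. Hence $R/h\to1$ and $\sigma/h\to\alpha$.

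Next let $g$ be the positive or negative part of a polynomial. By (4), for each fixed $s>0$,

$$F_n(s):=\frac Vk\sum_i g(z_i)e^{-\|z_i\|^2/2s^2}\ \to\ F(s):=\int g(z)e^{-\|z\|^2/2s^2}dz.$$

Since $F_n$ is nondecreasing, for $0<\varepsilon<\alpha$ we have $F_n(\alpha-\varepsilon)\le F_n(\sigma/h)\le F_n(\alpha+\varepsilon)$ with probability tending to $1$. Since $F$ is continuous, $F_n(\sigma/h)\to F(\alpha)$. By subtraction this holds for every polynomial $g$. Dividing by the case $g=1$ proves the lemma.

*Q.E.D.*

This lemma is all that is needed when $f(0)>0$. When $f(0)=0$, the idea is that a small $|S|$ puts much of the weight on points lying in small ellipsoids determined by the *other* points. Near a zero of $f$, too few points can do so.

**Lemma 2** *If $f(0)=0$, then $\frac nk|S|^{1/2}\to\infty$.*

**Proof**

Fix $L>0$ and let $\mathcal E$ be the event $|S|^{1/2}\le Lk/n$. We must show that $P(\mathcal E)\to0$. The unnormalized weights are at most $1$, and $k$ of them are at least $c=e^{-1/(2\alpha^2)}$. So for $n$ large,

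$$p_j\le\frac1{ck}\le\frac1{4d}\quad\text{for all }j.$$

For each $j$, delete $x_j$ and recompute the bandwidth, the weights and the second moment matrix, once using the $(k-1)$-th neighbor and once using the $k$-th. Each of the two resulting matrices $T$ defines an ellipsoid $\{y:y'T^{-1}y\le4d\}$. Let $A_j$ be the union, possibly empty, of those of the two whose volume is at most $Mk/n$, where $M=V(8d)^{d/2}L$. Then $A_j$ is independent of $x_j$ and has volume at most $2Mk/n$. Put

$$W=\sum_j p_j\mathbf 1\{x_j\in A_j\}.$$

It suffices to show that $W\ge1/4$ on $\mathcal E$, and that $W\to0$.

*On $\mathcal E$ we have $W\ge1/4$.* Since $\sum_jp_j\,x_j'S^{-1}x_j=\operatorname{tr}I=d$, the points with $x_j'S^{-1}x_j\le2d$ have total weight at least $1/2$. After discarding the $k$-th neighbor, weight at least $1/4$ remains. Let $x_j$ be one of the remaining points. When it is deleted, the former $k$-th neighbor has rank $k-1$ or $k$. So one of the two matrices $T$ uses the original bandwidth, and satisfies

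$$(1-p_j)\,T=S-p_jx_jx_j'.$$

By Cauchy–Schwarz, $p_jx_jx_j'\preceq2dp_jS\preceq S/2$, and therefore $S/2\preceq T\preceq2S$. The first inequality gives $x_j'T^{-1}x_j\le4d$. The second bounds the volume $V(4d)^{d/2}|T|^{1/2}$ of the ellipsoid by $Mk/n$ on $\mathcal E$. Hence $x_j\in A_j$, as required.

*We have $W\to0$.* Take $0<\varepsilon<\sup f$, and let $B$ be the largest open ball centered at $0$ on which $f<\varepsilon$. By continuity $f$ equals $\varepsilon$ somewhere on its boundary, so $\int_Bf>0$. Let $N$ be the number of sample points in $B$. A point outside $B$ weighs no more than any of these, so its weight is at most $1/(N+1)$. Thus

$$W\le\frac{\#\{j:x_j\in A_j\cap B\}}{ck}+\frac{\#\{j:x_j\in A_j\}}{N+1}.$$

Because $x_j$ is independent of $A_j$, the first term has expectation at most $2M\varepsilon/c$. The numerator of the second has expectation $\sum_j\mathbb E\int_{A_j}f=o(n)$, because $f$ is integrable and each $A_j$ has volume at most $2Mk/n\to0$. Since $N/n\to\int_Bf>0$, the second term tends to $0$. As $\varepsilon$ can be arbitrarily small, Markov's inequality gives $W\to0$.

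*Q.E.D.*

**Theorem 1** *Let $f$ be a continuous density on $\mathbf R^d$, let $x$ be any point, and let $\alpha>0$. Under (3), $f^{WN}(x)\to f(x)$ in probability, for both versions of the local mean.*

**Proof**

Take $x=0$. If $f(0)>0$, Lemma 1 and (3) give $\mu/h\to0$, $S/h^2\to\alpha^2I$ and $\gamma/h\to0$. By (1), $C/h^2\to\alpha^2I$, and hence $\mu'C^{-1}\mu\to0$. Substituting $k/(nV)=h^df(0)$ in (2),

$$f^{WN}(0)=f(0)\,\alpha^d\Big(|C/h^2|\,e^{\mu'C^{-1}\mu}\Big)^{-1/2}\to f(0).$$

If $f(0)=0$, we use (1) to write

$$|C|\,e^{\mu'C^{-1}\mu}\ \ge\ |C|\,(1+\mu'C^{-1}\mu)=|C+\mu\mu'|\ \ge\ |S|.$$

So $0\le f^{WN}(0)\le k\alpha^d/(nV|S|^{1/2})$, which tends to $0$ by Lemma 2.

*Q.E.D.*

## 5 An Example

A planar example shows why the zeros of $f$ need their own argument. Let $f$ be any continuous density supported in the cone $|y_2|\le|y_1|/2$, so that $f(0)=0$. Every sample then satisfies $S_{22}\le S_{11}/4$, and $S/\sigma^2$ cannot converge to $I$. By (1) and (3), the limits $\mu/\sigma\to0$ and $C/\sigma^2\to I$ used in [11] cannot both hold at this point. Lemma 2 still applies, because it asks only for a lower bound on the determinant.

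## 6 Conclusions

At the points treated by the original argument, the consistency of $f^{WN}$ follows from the single limit (4) and the monotonicity of the Gaussian kernel in its width. At the remaining points it follows by deleting one observation at a time. Together these prove the theorem of [11] everywhere, for any continuous density, however slowly $k$ grows, and even with no regularization.
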